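# VOLE: Volume-Sampled Exemplars with an Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) requires choosing $r$ distinct examples from a bank for each query. Singh et al. (2025) model this choice as minimizing the posterior variance of a kernel predictor at the query. They show that greedy selection attains a $1-e^{-\gamma}$ fraction of the optimal variance reduction, where $\gamma$ is a submodularity ratio. This factor never exceeds $1-1/e$, and it can be arbitrarily small even in two dimensions. We give a deterministic polynomial-time algorithm that keeps their guarantee and also attains, to any accuracy, the ratio $(r-D_r)/(r+1)$, where $D_r<r$ is the largest effective dimension of $r$ examples. The same factor controls the variance that remains. For every continuous kernel on a compact domain, the ratio tends to $1$ as $r$ grows. It is also optimal: for each fixed $\delta\in(0,1)$, the approximation threshold on instances with $D_r\le\delta r$ is exactly $1-\delta$, unless P = NP. Finally, we prove that the diversity-regularized greedy rule of Singh et al. attains $1-1/e$ for its own objective, whatever $\gamma$ is, at their diversity weight and for every normalized kernel.

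## 1 Introduction

A large language model can be adapted to a task by placing a few solved examples in its prompt (Brown et al., 2020). The prompt is short, so a retriever must decide which examples to show. Singh et al. (2025) give this decision a precise objective. They fit a kernel ridge predictor to the selected examples and seek the selection that leaves the least variance at the query. Their main theorem, adapted from Das and Kempe (2011), gives greedy selection the ratio $1-e^{-\gamma}$. Their algorithm, KITE, adds a log-determinant diversity bonus to the greedy score.

The submodularity ratio $\gamma$ is small as soon as the bank contains two examples that are useful together and nearly useless alone. This can happen however simple the kernel is and however large the budget. We therefore ask: *how well can an efficient retriever do, given only the budget and the number of degrees of freedom of the kernel predictor?*

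We answer this with an algorithm and a matching hardness result. Let $D_r$ be the largest effective dimension of a set of $r$ examples. Our algorithm, VOLE, attains the ratio
$$\frac{r-D_r}{r+1}=1-\frac{D_r+1}{r+1}$$
for both the variance removed and the variance remaining (Theorem 1). No rank, coherence or submodularity assumption is needed. Conversely, improving on $1-D_r/r$ by a constant is NP-hard (Theorem 3).

VOLE uses the same two ingredients as KITE. Relevance determines a fractional selection, and diversity determines how it is rounded. The main difficulty is to return exactly $r$ *distinct* examples. We shrink the fractional selection until a determinantal distribution gives equal mass to the sizes $r-1$ and $r$. At that point rounding loses nothing, and comparing the marginals at the two sizes bounds the amount of shrinking.

We also treat the combined relevance and diversity objective (Theorem 2). There the same rounding attains the same ratio, and KITE itself has a guarantee that does not involve $\gamma$.

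### 1.1 Related Work

**Greedy selection.** Bian et al. (2017) and Harshaw et al. (2019) bound submodularity ratios in Bayesian design, with estimates that deteriorate as the noise decreases. Mussmann (2026) shows that the risk of greedy A-optimal design is within a factor $h+1.582$ of optimal, where $h$ is the largest initial leverage score, and that linear dependence on $h$ is necessary for greedy. Das et al. (2012) add spectral diversity terms to a regression objective and analyze the sum through approximate submodularity.

**Rounding in a fixed dimension.** For A-optimal design in dimension $d$, Nikolov et al. (2019) introduced proportional volume sampling. It gives the risk ratio $r/(r-d+1)$ when examples may be repeated. Without repetitions it gives $1+\varepsilon$ for $r=\Omega(d/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon))$. Tantipongpipat (2020) extends this to ridge regularization, and Lau and Zhou (2022) reduce the requirement for A-optimal design to $r=\Omega(d/\varepsilon)$. For one query the problem is sparse ridge regression. There, Askari et al. (2022) bound the relaxation gap through the rank of the data, and Yi and Li (2026) study relax-and-sparsify algorithms and prove NP-hardness of exact optimization at fixed rank. Bounds by dimension or rank say nothing about a kernel matrix of full rank.

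**Effective dimension.** The closest work is Dereziński, Liang and Mahoney (2020). They round a fractional design $w$ of effective dimension $D(w)\le r/4$ and obtain the risk ratio
$$1+O\Big(D(w)/r+\sqrt{\log(r/D(w))/r}\Big).$$
Our distribution is their regularized determinantal process conditioned on its size, and is a form of proportional volume sampling. Our analysis gives $1+(D(w)+1)/(r-1-D(w))$ whenever $D(w)<r-1$, which removes the square-root term. It also gives the bound in terms of $D_r$, which applies at every budget.

The expectation formula in Appendix A.1 appears in Rodomanov and Kropotov (2020). Comparisons of fixed-size and variable-size determinantal sampling of the kind used there appear in Dereziński, Khanna and Mahoney (2020) and Dereziński and Yang (2024). The new step in our rounding analysis is Lemma 2.

## 2 Problem Formulation

We are given inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, a query $\mathbf z$, a budget $1\le r\le n$, a regularizer $\beta>0$, and a positive semidefinite kernel $k$ with feature map $\phi$. Write $\phi_j=\phi(\mathbf x_j)$ and $\kappa=k(\mathbf z,\mathbf z)$, and assume $\kappa>0$. We work in the finite-dimensional span of these features and $\phi(\mathbf z)$.

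For $S\subseteq[n]$, let $K_S$ be the Gram matrix of $S$ and put
$$V_S=\beta I+\sum_{j\in S}\phi_j\phi_j^\top,\qquad k_S(\mathbf x,\mathbf x')=\beta\,\phi(\mathbf x)^\top V_S^{-1}\phi(\mathbf x').$$
The remaining variance, the relevance and the diversity of $S$ are
$$v(S)=k_S(\mathbf z,\mathbf z),\qquad F(S)=\kappa-v(S),\qquad g(S)=\log\det(V_S/\beta)=\log\det(I+K_S/\beta).$$
The selection problem is to find a set $S^*$ of $r$ examples that maximizes $F$, or equivalently minimizes $v$.

Write $F(T\mid S)=F(S\cup T)-F(S)$, and likewise for other set functions. The submodularity ratio $\gamma$ is the largest number in $[0,1]$ such that $\sum_{j\in T}F(j\mid S)\ge\gamma F(T\mid S)$ for all disjoint $S,T$ with $|T|\le r$. The greedy algorithm repeatedly adds the example with the largest $F(j\mid S)$. Theorem 1 of Singh et al. (2025), following Das and Kempe (2011), is the bound
$$F(S_{\rm greedy})\ge(1-e^{-\gamma})\,F(S^*).\tag{1}$$
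They write it for $f_{\mathbf z}=-v/\beta$. That function is negative, so the bound has to be read after subtracting $f_{\mathbf z}(\emptyset)$, as in (1).

For statements about running time, $\beta$ and the kernel values are given as rational numbers.

## 3 Algorithm Design

We first relax the selection problem and then round the relaxed solution. All proofs are in Appendix A.

### 3.1 Problem Reformulation

For $w\in[0,1]^n$, let $V(w)=\beta I+\sum_jw_j\phi_j\phi_j^\top$. Define $v(w)$, $F(w)$ and $g(w)$ by using $V(w)$ in place of $V_S$. The functions $F$ and $g$ are concave and vanish at $w=0$. The standard relaxation is
$$\max\Big\{F(w):\ w\in[0,1]^n,\ \textstyle\sum_jw_j=r\Big\},\tag{2}$$
and its value is at least $F(S^*)$. The cost of rounding will depend on the following quantity.

**Definition 1 (Effective dimension).** Let $D(w)=\operatorname{tr}\big(I-\beta V(w)^{-1}\big)$. For a set $S$ this equals $D(S)=\operatorname{tr}\big(K_S(K_S+\beta I)^{-1}\big)$. Let $D_r=\max_{|S|=r}D(S)$.

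Thus $D(S)$ is the usual number of degrees of freedom of ridge regression on $S$. An eigenvalue $\sigma$ of $K_S$ contributes $\sigma/(\sigma+\beta)$ to it. With $k_{\max}=\max_jk(\mathbf x_j,\mathbf x_j)$, it follows that
$$D_r\le\min\Big\{\operatorname{rank}K_{[n]},\ \ \max_{|S|=r}g(S),\ \ \frac{r\,k_{\max}}{\beta+k_{\max}}\Big\},\tag{3}$$
where the last bound is Jensen's inequality. In particular $D_r<r$ on every instance.

### 3.2 Rounding Algorithm

**Sampling diverse examples.** Fix a feasible point $w$ of (2) and a scale $\nu\in(0,1)$. Define
$$\alpha_j=\frac{\nu w_j}{1-\nu w_j},\qquad Z_s=\sum_{|S|=s}e^{g(S)}\prod_{j\in S}\alpha_j,\qquad P_s(S)=\frac{e^{g(S)}\prod_{j\in S}\alpha_j}{Z_s}\quad(|S|=s).$$
The support of $w$ has at least $r$ elements, so $Z_s>0$ for $0\le s\le r$. We call $\nu$ *admissible* if $Z_r\le Z_{r-1}$.

**Lemma 1 (Lossless rounding).** *If $\nu$ is admissible, then $\mathbb E_{S\sim P_r}\big[V_S^{-1}\big]\preceq V(\nu w)^{-1}$.*

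**Choosing the scale.** By Lemma 1, the only loss comes from replacing $w$ by $\nu w$. The next lemma says how large $\nu$ can be.

**Lemma 2 (Admissible scales).** *Every positive $\nu\le\rho(w)$ is admissible, where*
$$\rho(w)=\max\Big\{\frac{r-D_r}{r+1},\ \frac{r-1-D(w)}{r}\Big\}.$$

Admissibility can be tested in polynomial time, so the algorithm does not need to know $D_r$.

> **Algorithm 1: Volume-Sampled Exemplars (VOLE)**
>
> **Input:** bank, kernel, query $\mathbf z$, budget $r$, regularizer $\beta$, accuracy $\varepsilon\in(0,1)$.
>
> 1. If $F(\{j\})=0$ for all $j$, return any $r$ examples.
> 2. Find a feasible $w$ that solves (2) to additive error $\frac\varepsilon2\min\{\max_jF(\{j\}),\,v([n])\}$.
> 3. Set $[\nu,\bar\nu]=[0,1]$. While $\nu<(1-\varepsilon/2)\bar\nu$, move $\nu$ to the midpoint if the midpoint is admissible, and otherwise move $\bar\nu$ there.
> 4. By conditional expectations, find $S$ with $|S|=r$ and $F(S)\ge\mathbb E_{P_r}F$.
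> 5. Return whichever of $S$ and $S_{\rm greedy}$ has the larger value of $F$.

**Theorem 1 (Performance of VOLE).** *Algorithm 1 is deterministic and runs in time polynomial in the input length and $\log(1/\varepsilon)$. It returns a set $\hat S$ of $r$ distinct examples such that*
$$F(\hat S)\ge\max\big\{1-e^{-\gamma},\,(1-\varepsilon)\rho\big\}\,F(S^*),\qquad v(\hat S)\le\frac{v(S^*)}{(1-\varepsilon)\rho},$$
*where $\rho=(r-D_r)/(r+1)$. Both bounds also hold with $\rho=\rho(w)$ for the point $w$ found in Step 2.*

Step 5 serves only to retain (1). The second inequality bounds the quantity that actually enters the prediction error, which (1) does not control multiplicatively.

**Corollary 1 (Standard kernels).** *Fix $\beta$ and a continuous kernel on a compact domain. Then $(r-D_r)/(r+1)\to1$ as $r\to\infty$, uniformly over banks and queries. The ratio is at least $1-(d+1)/(r+1)$ for the linear kernel and $1-O((\log r)^{d+1}/r)$ for the Gaussian kernel.*

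**Combining relevance and diversity.** For $\lambda>0$, let $H=F+\lambda g$ and $H^*=\max_{|S|\le r}H(S)$. At each step KITE adds the unselected example that maximizes
$$\frac{k_S(\mathbf z,\mathbf x_j)^2}{\beta+k_S(\mathbf x_j,\mathbf x_j)}+\lambda\log\big(\beta+k_S(\mathbf x_j,\mathbf x_j)\big)=H(j\mid S)+\lambda\log\beta.$$
It is therefore the greedy algorithm for $H$. Singh et al. observe that it inherits a bound of the form (1). The submodularity ratio can be removed here as well.

**Theorem 2 (Combined objective).** *Let $\lambda>0$.*

*(a) Let $w$ be feasible for (2) with $H(w)\ge(1-\varepsilon/2)H^*$, and choose $\nu$ as in Step 3. Then*
$$\mathbb E_{S\sim P_r}H(S)\ge(1-\varepsilon)\,\frac{r-D_r}{r+1}\,H^*.$$

*(b) The output of KITE satisfies*
$$H(S_{\rm KITE})\ge\Big[1-\Big(1-\frac1{r+\kappa/(4\lambda)}\Big)^r\Big]H^*.$$
*The factor in brackets exceeds $1-1/e$ whenever $\lambda\ge\kappa/2$.*

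The point $w$ in (a) is found by maximizing the concave function $H$ in place of $F$ in (2). Singh et al. run KITE with $\lambda=0.5$, and their Gaussian, Laplacian, Matérn and rational quadratic kernels have $\kappa=1$ in the usual normalization. For these settings, (b) gives $1-1/e$ on every bank, for every $r$ and $\beta$.

## 4 Optimality

**Greedy selection cannot achieve Theorem 1.** Take the linear kernel on $\mathbb R^2$, with $\beta=1$, $\mathbf z=(1,0)$ and $r\ge3$. The bank consists of $(1,M)$, $(1,-M)$ and $r$ copies of $(1/M,0)$.

Suppose only copies have been selected and the current variance is $v$. Another copy gains $v^2/(M^2+v)$, whereas either long vector gains $v^2/(1+M^2+v)$. Greedy therefore selects all the copies and obtains $F=r/(M^2+r)$. The two long vectors alone give $F=2/3$. As $M\to\infty$ the greedy ratio tends to $0$, and so does $\gamma$ by (1). Yet $D_r\le2$, so Theorem 1 applies with $\rho\ge(r-2)/(r+1)$.

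**No efficient algorithm has a better ratio.** Suppose $D_r\le\delta r$. Use exhaustive search when $r\le1/\varepsilon$ and VOLE otherwise. For fixed $\varepsilon$, this gives the ratio $1-\delta-2\varepsilon$ in polynomial time. The constant $1-\delta$ is exact.

**Theorem 3 (Matching hardness).** *Fix a rational $\delta\in(0,1)$ and $\varepsilon>0$. On linear-kernel instances with $D_r\le\delta r$, each of the following tasks is NP-hard:*

1. *finding $S$ with $|S|\le r$ and $F(S)\ge(1-\delta+\varepsilon)F(S^*)$;*
2. *finding $S$ with $|S|\le r$ and $v(S)\le v(S^*)/(1-\delta+\varepsilon)$.*

## 5 Conclusion

Query-specific exemplar selection has approximation threshold $1-\delta$ when the effective dimension is at most a $\delta$ fraction of the budget. The threshold is reached by using log-determinant diversity to round a fractional selection. Used as an additive bonus, the same term gives KITE a guarantee that needs no submodularity ratio.

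## Limitations

Our results concern the kernel surrogate, and we report no experiments with language models. VOLE solves a convex program for each query and is slower than KITE. With small budgets and high-dimensional embeddings, $D_r$ can be close to $r$, and the guarantee for $F$ in Theorem 1 may then reduce to (1). Theorem 3 establishes optimality as a function of $D_r/r$, up to arbitrarily small constants. Its instances have polynomial bit length but exponentially large feature norms. We do not know whether the denominator $r+1$ can be replaced by $r$.

## References

- S. Arora, L. Babai, J. Stern, Z. Sweedyk. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*.
- A. Askari, A. d'Aspremont, L. El Ghaoui. 2022. Approximation bounds for sparse programs. *SIAM J. Math. Data Sci.*
- M. Bellare, S. Goldwasser, C. Lund, A. Russell. 1993. Efficient probabilistically checkable proofs and applications to approximation. *STOC*.
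- A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. 2017. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.
- T. Brown et al. 2020. Language models are few-shot learners. *NeurIPS*.
- A. Das, A. Dasgupta, R. Kumar. 2012. Selecting diverse features via spectral regularization. *NIPS*.
- A. Das, D. Kempe. 2011. Submodular meets spectral. *ICML*.
- M. Dereziński, R. Khanna, M. Mahoney. 2020. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
- M. Dereziński, F. Liang, M. Mahoney. 2020. Bayesian experimental design using regularized determinantal point processes. *AISTATS*.
- M. Dereziński, J. Yang. 2024. Solving dense linear systems faster than via preconditioning. *STOC*.
- C. Harshaw, M. Feldman, J. Ward, A. Karbasi. 2019. Submodular maximization beyond non-negativity. *ICML*.
- L. C. Lau, H. Zhou. 2022. A local search framework for experimental design. *SIAM J. Comput.*
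- D. Lokshtanov, P. Misra, F. Panolan, S. Saurabh. 2018. Deterministic truncation of linear matroids. *ACM Trans. Algorithms*.
- S. Mussmann. 2026. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- A. Nikolov, M. Singh, U. Tantipongpipat. 2019. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- A. Rodomanov, D. Kropotov. 2020. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*
- V. Singh, S. S. Ghosal, K. N. Joshua, S. Pal, S. Ray Chowdhury. 2025. KITE: Kernelized and information theoretic exemplars for in-context learning. arXiv:2509.15676.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. 2010. Gaussian process optimization in the bandit setting. *ICML*.
- U. Tantipongpipat. 2020. λ-regularized A-optimal design and its approximation by λ-regularized proportional volume sampling. arXiv:2006.11182.
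- S. Yi, Y. Li. 2026. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

## A Theoretical Proofs and Results

### A.1 Determinantal Identities

Discard the indices with $w_j=0$, which are never sampled. Let $\Psi$ have rows $\phi_j^\top/\sqrt\beta$, and put
$$A=\Psi\Psi^\top,\quad C=I+A,\quad W=\operatorname{diag}(w),\quad\Lambda=\operatorname{diag}(\alpha),\quad L=\Lambda^{1/2}C\Lambda^{1/2}\succ0.$$
Then $P_s(S)=\det L_S/Z_s$. We write $\mathbb E_s$ for expectation under $P_s$. Inverses of principal submatrices, such as $C_S^{-1}$, are padded with zeros to full size.

The Woodbury identity gives
$$\beta V_S^{-1}=I-\Psi^\top C_S^{-1}\Psi,\qquad\beta V(\nu w)^{-1}=I-\Psi^\top Q\Psi,\qquad Q:=\big((\nu W)^{-1}+A\big)^{-1}.\tag{4}$$
Since $1+1/\alpha_j=1/(\nu w_j)$, we also have
$$Q=(\Lambda^{-1}+C)^{-1}=\Lambda^{1/2}(I+L)^{-1}\Lambda^{1/2}.\tag{5}$$

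**Lemma 3.** *The matrices $G_s=\mathbb E_s[L_S^{-1}]$, for $0\le s\le r$, are diagonal in any orthonormal eigenbasis of $L$, and $(LG_s)_{jj}=P_s(j\in S)$. Moreover,*
$$Z_r\le Z_{r-1}\ \Rightarrow\ G_r\succeq(I+L)^{-1},\qquad Z_r\ge Z_{r-1}\ \Rightarrow\ G_{r-1}\preceq(I+L)^{-1}.$$

*Proof.* The entry $(LL_S^{-1})_{jj}$ equals $1$ if $j\in S$ and $0$ otherwise. This gives the formula for the marginals.

Write $L=\sum_a\sigma_aq_aq_a^\top$ with $q_a$ orthonormal. For any vector $u$, the matrix determinant lemma gives
$$\det\big(I+t(L+uu^\top)\big)-\det(I+tL)=t\sum_a\langle u,q_a\rangle^2\prod_{b\ne a}(1+t\sigma_b).$$
Expanding the left side in principal minors shows that its coefficient of $t^s$ is $Z_s\,u^\top G_su$. Hence each $q_a$ is an eigenvector of $G_s$.

Fix $a$, and let $E_s$ be the $s$-th elementary symmetric polynomial of $(\sigma_b)_{b\ne a}$, with $E_{-1}=0$. The eigenvalue of $G_s$ at $q_a$ is
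$$\frac{E_{s-1}}{Z_s},\qquad\text{where }Z_s=E_s+\sigma_aE_{s-1}.$$
Newton's inequalities imply $E_{r-1}^2\ge E_rE_{r-2}$. Therefore
$$E_{r-1}Z_r-E_rZ_{r-1}=\sigma_a(E_{r-1}^2-E_rE_{r-2})\ge0,$$
$$E_{r-1}Z_{r-1}-E_{r-2}Z_r=E_{r-1}^2-E_rE_{r-2}\ge0.$$
If $Z_r\le Z_{r-1}$, the first line gives $E_r\le E_{r-1}$, so $E_{r-1}/Z_r\ge1/(1+\sigma_a)$. If $Z_r\ge Z_{r-1}$, the second gives $E_{r-2}\le E_{r-1}$, so $E_{r-2}/Z_{r-1}\le1/(1+\sigma_a)$. ∎

### A.2 Proof of Lemma 1

By Lemma 3 and (5),
$$\mathbb E_r[C_S^{-1}]=\Lambda^{1/2}G_r\Lambda^{1/2}\succeq Q.$$
Substituting into (4) proves the claim. ∎

### A.3 Proof of Lemma 2

The ratio $Z_r/Z_{r-1}$ is continuous in $\nu$ and tends to $0$ as $\nu\to0$. Strictly below any inadmissible scale there is therefore a scale with $Z_r=Z_{r-1}$. It suffices to show that $Z_r=Z_{r-1}$ implies $\nu\ge\rho(w)$.

Assume this equality. The matrices in Lemma 3 commute with $L$, so
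$$LG_{r-1}\preceq L(I+L)^{-1}\preceq LG_r.\tag{6}$$
Let $\pi_j=P_r(j\in S)$ and $\pi'_j=P_{r-1}(j\in S)$. The diagonal entries of (6), together with the sizes of the sampled sets, give
$$\pi_j-\pi'_j\ge0,\qquad\sum_j(\pi_j-\pi'_j)=1.\tag{7}$$

*First bound.* Let $u_j=\mathbb E_r[(C_S^{-1})_{jj}]$. Since $C\succeq I$, we have $u_j\le\pi_j$. For $j\in S$, Cramer's rule gives
$$\det L_S\cdot(C_S^{-1})_{jj}=\alpha_j\det L_{S\setminus\{j\}}.$$
Sum over the $r$-sets that contain $j$ and divide by $Z_r=Z_{r-1}$. This yields $u_j=\alpha_j(1-\pi'_j)$. Substituting the definition of $\alpha_j$ and rearranging,
$$u_j=\nu w_j(1+u_j-\pi'_j)\le\nu w_j+\nu w_j(\pi_j-\pi'_j)\le\nu w_j+\nu(\pi_j-\pi'_j).$$
The last step uses $w_j\le1$ and (7). Summing over $j$ gives $\sum_ju_j\le\nu(r+1)$. On the other hand, $\operatorname{tr}C_S^{-1}=r-D(S)\ge r-D_r$ for every $r$-set, so $\sum_ju_j\ge r-D_r$. Hence $\nu\ge(r-D_r)/(r+1)$.

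*Second bound.* Take traces in the first inequality of (6), and use (5):
$$r-1\le\operatorname{tr}\big(L(I+L)^{-1}\big)=\operatorname{tr}(CQ)=\operatorname{tr}Q+\operatorname{tr}(AQ).$$
Since $Q\preceq\nu W$, we have $\operatorname{tr}Q\le\nu r$. By (4), $\operatorname{tr}(AQ)=D(\nu w)\le D(w)$. Hence $\nu\ge(r-1-D(w))/r$. ∎

### A.4 Proof of Theorem 1

If Step 1 returns, then $k(\mathbf z,\mathbf x_j)=0$ for all $j$, so $F$ vanishes identically and every set is optimal. Assume otherwise.

*Guarantee.* We have $\max_jF(\{j\})\le F(S^*)$ and $0<v([n])\le v(S^*)$. Step 2 therefore gives
$$F(w)\ge(1-\varepsilon/2)F(S^*),\qquad v(w)\le(1+\varepsilon/2)v(S^*)\le\frac{v(S^*)}{1-\varepsilon/2}.$$
Throughout Step 3, $\bar\nu$ is either $1$ or inadmissible, so $\bar\nu\ge\rho(w)$ by Lemma 2. The final $\nu$ is thus admissible and at least $(1-\varepsilon/2)\rho(w)$. By Lemma 1, the set found in Step 4 satisfies $v(S)\le v(\nu w)$, and equivalently $F(S)\ge F(\nu w)$.

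Concavity gives $F(\nu w)\ge\nu F(w)$. The inequality $V(\nu w)\succeq\nu V(w)$ gives $v(\nu w)\le v(w)/\nu$. Since $(1-\varepsilon/2)^2\ge1-\varepsilon$, both bounds follow with $\rho(w)$, and hence with $(r-D_r)/(r+1)$. Step 5 can only improve them, and it adds the guarantee (1).

*Running time.* Let $b_j=k(\mathbf z,\mathbf x_j)/\sqrt\beta$. With $A$ and $W$ taken over all $n$ indices, $F(w)=b^\top(I+WA)^{-1}Wb$. This concave function and its gradient can be evaluated exactly from the kernel values. The tolerance in Step 2 has polynomial bit length, so the ellipsoid method performs that step in polynomial time. Step 3 takes $O(\log(2/(\varepsilon\rho(w))))$ iterations, and $\rho(w)\ge\beta/(2\beta+2k_{\max})$ by (3).

For any square matrix $B$ and diagonal matrix $J$,
$$\det(J+t\Lambda B)=\sum_St^{|S|}\det B_S\prod_{j\in S}\alpha_j\prod_{j\notin S}J_{jj}.\tag{8}$$
The coefficients in $t$ are computable by interpolation. Taking $J=I$ and $B=C$ gives $Z_{r-1}$ and $Z_r$. Setting $J_{jj}=0$ restricts the sum to sets that contain $j$, and setting $\alpha_j=0$ restricts it to sets that avoid $j$. Finally, $F(S)=b^\top C_S^{-1}b$, so
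$$\det\big((C-bb^\top)_S\big)=\det C_S\cdot(1-F(S)).$$
Applying (8) with $B=C$ and with $B=C-bb^\top$ therefore computes the probability of any list of inclusions and exclusions, and the conditional expectation of $F$ given that list. Step 4 decides the indices one at a time. Each time it takes a branch of positive probability on which this expectation does not decrease. ∎

### A.5 Proof of Corollary 1

A continuous kernel has a continuous feature map, so the image of the domain is compact. For each $\eta>0$, this image lies within distance $\eta$ of a subspace of some finite dimension $m$. For any $r$-set $S$, the eigenvalues of $K_S$ after the largest $m$ then sum to at most $r\eta^2$. Hence $D_r\le m+r\eta^2/\beta$ for every bank, and so $D_r/r\to0$ uniformly.

The two rates follow from (3). The linear kernel has rank at most $d$. For the Gaussian kernel on a compact convex subset of $\mathbb R^d$, Srinivas et al. (2010, Theorem 5) prove $\max_{|S|=r}g(S)=O((\log r)^{d+1})$. We apply this to a ball containing the domain. ∎

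### A.6 Proof of Theorem 2

**(a)** Lemma 1 gives $\mathbb E_rF(S)\ge F(\nu w)$. Since $\log\det$ is concave and increasing, it also gives
$$\mathbb E_r\,g(S)=-\mathbb E_r\log\det(\beta V_S^{-1})\ge-\log\det\mathbb E_r[\beta V_S^{-1}]\ge g(\nu w).$$
Hence $\mathbb E_rH(S)\ge H(\nu w)\ge\nu H(w)$. As in A.4, $\nu\ge(1-\varepsilon/2)\rho(w)$, and the claim follows.

**(b)** Let $O$ maximize $H$. Consider a step of KITE with current set $S$ and gain $\Delta$, and let $T=O\setminus S$. Put $v=v(S)$ and $a=\sum_{j\in T}k_S(\mathbf z,\mathbf x_j)^2/\beta$.

We begin with a Cauchy–Schwarz estimate that is also used by Mussmann (2026). For $p=\beta V_S^{-1}\phi(\mathbf z)$,
$$v^2=\langle p,\phi(\mathbf z)\rangle^2\le v(S\cup T)\cdot\frac{p^\top V_{S\cup T}\,p}{\beta}=v(S\cup T)\,(v+a).$$
Thus, for every real $\theta$,
$$F(T\mid S)\le\frac{va}{v+a}\le\theta^2a+(1-\theta)^2v.\tag{9}$$

Set $t=\Delta/\lambda$ and $\theta=e^{-t/2}$. For $j\in T$, the greedy choice and $F(j\mid S)\ge0$ imply $g(j\mid S)\le t$. Also
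$$F(j\mid S)=e^{-g(j\mid S)}\,k_S(\mathbf z,\mathbf x_j)^2/\beta.$$
It follows that $\theta^2a\le\sum_{j\in T}F(j\mid S)$. By Cauchy–Schwarz again,
$$(1-\theta)^2=\Big(\int_0^{t/2}e^{-y}\,dy\Big)^2\le\frac t2\int_0^\infty e^{-2y}\,dy=\frac t4.$$
Hadamard's inequality gives $g(T\mid S)\le\sum_{j\in T}g(j\mid S)$. Combining these bounds with (9), with $v\le\kappa$ and with the monotonicity of $H$,
$$H^*-H(S)\le H(T\mid S)\le\sum_{j\in T}H(j\mid S)+\frac{\kappa\Delta}{4\lambda}\le\Big(r+\frac\kappa{4\lambda}\Big)\Delta.$$
Each step therefore multiplies $H^*-H(S)$ by at most $1-1/(r+\kappa/(4\lambda))$, which proves the bound. If $\lambda\ge\kappa/2$, the product of the $r$ factors is at most $\big(\frac{2r-1}{2r+1}\big)^r$. This is less than $1/e$, because $\log\frac{1+y}{1-y}>2y$ at $y=1/(2r)$. ∎

### A.7 Proof of Theorem 3

We use the following result of Bellare et al. (1993), in the form used by Arora et al. (1997). For every fixed integer $c\ge2$, given sets $T_1,\dots,T_N\subseteq[m]$ and an integer $1\le q\le m$, it is NP-hard to distinguish between these cases:

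- **Yes:** some $q$ of the sets partition $[m]$.
- **No:** no family of fewer than $cq$ of the sets covers $[m]$.

Put $h=cq$ and $r=\lceil(h+1)/\delta\rceil$.

**Reducing the dimension to $h$.** We use the Wronskian truncation idea of Lokshtanov et al. (2018). Let $T_0=[m]$ and $p_i(t)=\sum_{l\in T_i}t^{l-1}$ for $0\le i\le N$. Define
$$a_i=\big(p_i(\xi),p_i'(\xi),\dots,p_i^{(h-1)}(\xi)\big)\in\mathbb Z^h,\qquad\xi=2+h!\,m^{(m+1)h}.$$
The absolute values of the coefficients of any derivative of $p_i$ sum to at most $m^{m+1}$. The Wronskian of $s\le h$ linearly independent polynomials $p_i$ is therefore a nonzero integer polynomial whose coefficients have absolute value at most $\xi-2$. By Cauchy's root bound, it does not vanish at $\xi$. So the linear map $p_i\mapsto a_i$ preserves the independence of every family of at most $h$ of these polynomials.

In the Yes case, $a_0$ is the sum of $q$ of the vectors $a_1,\dots,a_N$.

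In the No case, let $U\subseteq[N]$ with $|U|<h$. Some monomial of $p_0$ occurs in no $p_i$ with $i\in U$, so $p_0$ is outside their span. Choose $U'\subseteq U$ indexing a basis of that span. Then $a_0$ and $(a_i)_{i\in U'}$ are independent integer vectors, and $(a_i)_{i\in U'}$ spans the same space as $(a_i)_{i\in U}$. The squared distance from $a_0$ to this space is a ratio of two Gram determinants, and the numerator is a positive integer. With $R=\max_i\|a_i\|_1\ge1$, Hadamard's inequality gives
$$\operatorname{dist}\big(a_0,\operatorname{span}\{a_i:i\in U\}\big)\ge R^{-h}.\tag{10}$$

**The instance.** Let $M=r^2R^h$, and let $\theta>0$ be chosen below. Use the linear kernel on $\mathbb R\times\mathbb R^h$, with $\beta=1$ and $\mathbf z=(1,0)$. The bank contains $r$ *signals*, each equal to $(\theta,Ma_0)$, and the $N$ *helpers* $(0,M^2a_i)$, $1\le i\le N$. All numbers have polynomial bit length, and $D_r\le h+1\le\delta r$ by (3).

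We use the ridge regression identity and its scalar case:
$$v(S)=\min_{y\in\mathbb R^S}\Big\|\mathbf z-\sum_{j\in S}y_j\mathbf x_j\Big\|^2+\|y\|^2,\qquad\min_u\Big[(1-\theta u)^2+\frac{u^2}{s}\Big]=\frac1{1+s\theta^2}.$$

**Yes case.** Select the $q$ helpers of the partition and $r-q$ signals. Give each signal the coefficient $u/(r-q)$ and each helper the coefficient $-u/M$. The last $h$ coordinates cancel. Since $q/M^2\le1/r^2$,
$$\|y\|^2=u^2\Big(\frac1{r-q}+\frac q{M^2}\Big)\le\frac{u^2}{r-q-1}.$$
Therefore
$$v(S^*)\le\frac1{1+(r-q-1)\theta^2}.\tag{11}$$

**No case.** Let $|S|\le r$, let $y$ be any coefficient vector, and let $u$ be the total coefficient of the signals. The first coordinate contributes $(1-\theta u)^2$.

If $S$ has at least $h$ helpers, then it has at most $r-h$ signals, so $\|y\|^2\ge u^2/(r-h)$. If $S$ has fewer than $h$ helpers, then by (10) the last $h$ coordinates contribute at least $u^2M^2R^{-2h}\ge u^2/(r-h)$. In both situations,
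$$v(S)\ge\frac1{1+(r-h)\theta^2}.\tag{12}$$

**The gap.** For the first task, take $\theta=1/r$. By (11) and (12), the upper bound on $F$ in the No case, divided by the lower bound in the Yes case, is at most
$$\frac{r-h}{r-q-1}\Big(1+\frac1r\Big).$$
For the second task, take $\theta=1$. The bound (11) divided by the bound (12) equals $(r-h+1)/(r-q)$.

As $c\to\infty$, we have $h/r\to\delta$ and $(q+1)/r\to0$, uniformly in $q$. Both quotients thus tend to $1-\delta$. Fix $c$ so large that both are less than $1-\delta+\varepsilon$. An algorithm for either task then distinguishes the two cases. ∎

The equal embeddings of the signals are not essential. Multiplying them by distinct numbers in $[1,1+1/r]$ changes every value of $F$ and $v$ by a factor of at most $(1+1/r)^2$, which leaves the limiting gap unchanged.
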